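# Two Load Thresholds for Congestion-Free Network Update in Fat-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—A congestion-free update needs vacant capacity. We determine how much is needed in a fat-tree with uniform links, shortest-path routing, a fixed number of tiers and a large port count $k$. The load is the largest fraction of its capacity that an edge switch sends or receives. For splittable flows in the three-tier fat-tree, the worst case has three regimes. Below load $(3-\sqrt3)/4\approx0.317$, a constant number of stages connects any two uncongested routings. Between this value and $1/3$, the number of stages is $\Theta(\log k)$. Above $1/3$, an update may be impossible. With $H$ tiers, the last threshold is $1/H$. The lower bounds are explicit constructions, for all $k$ divisible by a suitable constant, and they hold for unsplittable flows too. The upper bounds extend to sufficiently small unsplittable flows. We also show that the worst ratio between a greedily stable splittable routing and an optimal one is exactly $H$.

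**Index Terms**—SDN, fat-tree, network update, transient congestion, lower bounds.

## 1 Introduction

An SDN controller cannot replace one routing by another in a single instant. Switches apply their rules at different times, so a link may briefly carry both its old and its new traffic. SWAN [2] and zUpdate [3] avoid overload by passing through intermediate stages. Zheng et al. [1] study the tradeoff between stages and transient congestion. Their problem MCUP minimizes congestion for a given number of stages, and their problem BCUP does the reverse. For the fat-tree [4] they give a greedy algorithm with factor 4. It rests on a lemma saying that a flow whose path has four times the optimal congestion always has a better path.

The motivation of [1] is that guaranteeing a congestion-free update costs vacant capacity. To our knowledge, this cost has not been determined for the fat-tree. SWAN's guarantee requires vacant capacity on every link, so it does not apply once a link is full. A union bound over the four links of a path shows that every flow has an unsaturated path when the load is below $1/4$. With $H$ tiers it gives $1/(2H-2)$. In the other direction, classical two-tier examples are stuck at loads just above $1/2$. A better approximation ratio would not close this gap, since the direct transition already approximates MCUP within 2.

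**TABLE 1.** Worst-case number of stages for splittable flows in the three-tier $k$-pod fat-tree, at fixed load $\lambda$.

| Load | Congestion-free update |
|---|---|
| $\lambda<(3-\sqrt3)/4$ | $O(1)$ stages |
| $(3-\sqrt3)/4<\lambda<1/3$ | $\Theta(\log k)$ stages |
| $\lambda>1/3$ | may not exist |

This paper has three contributions. The first is a pair of constructions, for all $k$ divisible by a suitable constant. In one, the load is just above $1/H$ and no flow can move at all. In the other, there are three tiers, the load is just above $(3-\sqrt3)/4$, and the flows wait for each other in a chain of length $\Omega(\log k)$.

The second is an update algorithm showing that both constants, and the logarithm, are optimal for splittable flows and for sufficiently small unsplittable flows. Its analysis rests on an inequality: at any fixed load below $1/H$, the average flow has a constant amount of room on its average path, however the flows are routed within capacity.

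The third is the exact limit of greedy rerouting within a single stage. For splittable flows it is a factor of 3 in the three-tier fat-tree, and $H$ in general.

We review earlier work in §2 and state the main results in §3. The constructions are in §4, the algorithm in §5, and greedy rerouting in §6. We conclude in §7.

## 2 Related Work

We first discuss network update, which is surveyed in [8]. SWAN [2] shows by linear interpolation that $O(1/s)$ stages suffice if a fraction $s$ of every link is vacant. Brandt et al. [5] decide in polynomial time whether splittable flows can be migrated, by repeatedly creating slack on full links. Our algorithm is a quantitative version of these two ideas. Foerster [6] gives complexity bounds for unsplittable flows. Henzinger et al. [7] show, in a model with per-switch updates, that doubled capacity always suffices and that feasibility is NP-hard to decide for factors below 2. These results concern general graphs and give no load threshold.

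We next discuss routing in Clos networks. Counting blocked paths goes back to Clos [9], and Melen and Turner [10] extend it to flows of different rates. Alizadeh et al. [11] prove that bottleneck routing has price of anarchy 2 in leaf-spine networks. Our Theorem 3 gives the value for every number of tiers when capacities are uniform. Ferreira et al. [12] study static unsplittable routing in two tiers.

For two tiers, our first construction reduces to the classical labeling of each edge of an odd graph by its missing element [13]. This is a frozen coloring in the sense of [14]. The construction for more tiers appears to be new.

## 3 Framework and Main Results

### 3.1 A Motivating Example

Take three leaves and three spines, each numbered $1,2,3$, with links of capacity 1. For $i\ne j$, leaf $i$ sends one unit to leaf $j$ through the spine with the remaining number. The load is $2/3$. The flow from $i$ to $j$ cannot use spine $j$, because the uplink is full. It cannot use spine $i$, because the downlink is full. So nothing can move. In larger examples each endpoint blocks about half of the spines.

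A third tier makes blocking cheaper. Suppose that the source blocks one third of the aggregation switches and the destination blocks another third. At each remaining one, it is enough for the two pods to fill complementary halves of the core links. A pod of load $1/3$ can be half full at two thirds of its aggregation switches. The difficulty is to arrange this for all flows at once.

### 3.2 Network Model and Problem Definitions

Let $K=k/2\ge2$, $[K]=\{1,\dots,K\}$ and $h=H-1\ge1$. A switch at level $i\in\{0,\dots,h\}$ has an address
$$(u_{i+1},\dots,u_h;\ b_1,\dots,b_i),$$
where $u_h\in[2K]$ and all other coordinates lie in $[K]$. Level 0 consists of the *edge* switches and level $h$ of the *core* switches. The non-core switches with a given $u_h$ form a *pod*.

The level-$i$ link $(u_i,\dots,u_h;b_1,\dots,b_i)$ joins the two switches obtained by deleting $b_i$ or $u_i$. It consists of an uplink and a downlink, each of capacity 1. For $H=3$ this is the $k$-pod fat-tree, and we call $b_1$ the *plane*.

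A flow $f$ of demand $d^f$ goes from an edge switch $u$ to another edge switch $v$. Let $j$ be the largest index with $u_j\ne v_j$. The set $P(f)$ contains all shortest paths, one for each $b\in[K]^j$. This path uses the uplinks $(u_i,\dots,u_h;b_1,\dots,b_i)$ and the downlinks $(v_i,\dots,v_h;b_1,\dots,b_i)$ for $i\le j$. We write $d(G)$ for the total demand of a set $G$ of flows.

A *routing* $x$ gives each flow a distribution $x_f$ on $P(f)$. An unsplittable flow must use a single path. We write $\delta$ for the largest unsplittable demand, with $\delta=0$ if all flows are splittable.

**Definition 1.** The flows have *load at most $\lambda$* if every edge switch sends at most $\lambda K$ and receives at most $\lambda K$.

Let $\bar x$ be the routing that splits every flow equally over its paths. It puts at most $K^{i-1}\cdot\lambda K\cdot K^{-i}=\lambda$ on a level-$i$ link. Hence the load equals the optimal maximum link load for splittable flows.

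**Definition 2.** An *instance* is a set $F$ of flows with an initial and a final routing, both of which put at most 1 on every link. A *plan* with $\rho$ intermediate stages is a sequence of routings $x^1,\dots,x^{\rho+2}$ from the initial to the final one. As in constraint (1a) of [1], the *transient load* of link $e$ in transition $s$ is
$$\sum_f d^f\sum_{p\in P(f):\,e\in p}\max(x^s_{f,p},x^{s+1}_{f,p}).\tag{1}$$
The *transient congestion* is the largest transient load. The plan is *congestion-free* if this is at most 1.

By (1), plans can be reversed. We may also cut a splittable flow into pieces and plan for the pieces, since merging them does not increase (1).

### 3.3 Main Results

All constants may depend on $H$ and $\lambda$, but not on $K$.

**Theorem 1.** Fix $H\ge2$ and $\lambda>0$.

(a) Let $\lambda>1/H$. For every multiple $K$ of some constant, there is an instance of load at most $\lambda$ with unit demands that has no congestion-free plan, even if all flows are splittable. If they are unsplittable, every plan has transient congestion at least 2.

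(b) Let $\lambda<1/H$. There is a constant $c$ such that every instance of load at most $\lambda$ with $\delta\le K^{-c}$ has a congestion-free plan with $O(\log K)$ stages.

(c) Let $\lambda<1/H$. There is a constant $c$ such that every instance of load at most $\lambda$ with $\delta\le1/(c\log K)$ has a congestion-free plan.

**Theorem 2.** Let $H=3$ and $\lambda^*=(3-\sqrt3)/4$.

(a) Let $\lambda>\lambda^*$. For every multiple $K$ of some constant, there is an instance of load at most $\lambda$ with unit demands in which every congestion-free plan has $\Omega(\log K)$ stages, even if all flows are splittable. If they are unsplittable, this holds for every plan of transient congestion below 2.

(b) Let $0<\lambda<\lambda^*$. There is a constant $c$ such that every instance of load at most $\lambda$ with $\delta\le1/c$ has a congestion-free plan with at most $c$ stages.

The lower bounds on congestion-free plans persist when the flows are cut into arbitrarily small pieces. By scaling, both theorems apply to BCUP with congestion bound $\sigma$ when the two given routings have link loads at most $\sigma$. One replaces $\lambda$ and $\delta$ by $\lambda/\sigma$ and $\delta/\sigma$.

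## 4 Lower Bounds

In both constructions, the initial routing places unit flows on link-disjoint paths. The final routing replaces $b_1$ by $b_1+1$ modulo $K$ in every path. These paths are again link-disjoint, and every flow has to move.

**Lemma 1.** Suppose that in stage $s$ each flow of a set $U$ of unit flows uses a single path. Let $f\in U$, and suppose that every path in $P(f)$ contains a link used by $U$. If transition $s$ is congestion-free, then $x_f^{s+1}=x_f^s$. If $f$ is unsplittable, the same holds whenever all transient loads are below 2.

*Proof:* Suppose that $x^{s+1}_{f,p}>0$ for a path $p$ other than the current path of $f$. Some link of $p$ lies on the current path $q$ of a flow $g\in U$. Since $(g,q)\ne(f,p)$, the transient load of this link is at least $1+x^{s+1}_{f,p}$. □

### 4.1 A Deadlock Above Load $1/H$

*Proof of Theorem 1(a):* Choose $m\ge1$ with $(m+1)/(Hm+1)\le\lambda$. Put
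$$n_i=(h+2-i)m+1\quad(1\le i\le h),\qquad c_i=\binom{n_{i+1}-1}{m}\quad(1\le i<h).$$
Thus $n_1=Hm+1$, $n_{i+1}=n_i-m$ and $n_h=2m+1$. We take $K$ divisible by a constant that makes all equal divisions below possible. Divide the range of $b_i$ into $n_i$ equal blocks, and let $\bar b_i\in[n_i]$ be the block of $b_i$.

*Labels.* Give each pod a label $(M_1,\dots,M_h,s_1,\dots,s_{h-1})$, where $M_i$ is an $m$-subset of $[n_i]$ and $s_i\in\mathbb Z_{c_i}$. Use all labels equally often. All arbitrary choices inside a pod will depend only on $M=(M_1,\dots,M_h)$.

For $i<h$, assign to each value of $u_i$ an $(m+1)$-subset $A_i$ of $[n_i]\setminus M_i$, using all such subsets equally often. Put $A_h=[n_h]\setminus M_h$. *Mark* the link $(u_i,\dots,u_h;b_1,\dots,b_i)$ if
$$\bar b_j\notin M_j\ \text{ for all }j<i,\qquad\text{and}\qquad\bar b_i\in A_i.$$

*Chains.* Consider a switch at level $i$, where $1\le i<h$. If $\bar b_j\in M_j$ for some $j\le i$, it has no marked links. Otherwise it has $K(m+1)/(n_i-m)$ marked links below it and $K(m+1)/n_{i+1}$ above it. These numbers are equal.

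The marked links below fall into $c_i$ equal classes according to their set $A_i\ni\bar b_i$. Divide the marked links above into $c_i$ equal classes too, and number both families by $\mathbb Z_{c_i}$. Fix a bijection between each upper class and each lower class. Join upper class $t$ to lower class $t+s_i$ by this bijection. The marked links now form link-disjoint *chains* from edge switches to core switches.

A chain ending at core switch $b$ has *type* $(M,M')$, where $M'_i=A_i\setminus\{\bar b_i\}$. For each $i$, the sets $M_i$ and $M'_i$ are disjoint $m$-subsets of $[n_i]\setminus\{\bar b_i\}$.

All such types occur equally often at $b$. Indeed, fix $M$ with $\bar b_i\notin M_i$ for all $i$. Each pod with this $M$ has exactly one chain ending at $b$. Follow it downward. Once $s_{h-1},\dots,s_{i+1}$ are fixed, the $c_i$ values of $s_i$ give each possible $A_i$ exactly once. So the shift vectors correspond bijectively to the possible $M'$.

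*Flows.* At each core switch, pair the chains of type $(M,M')$ with those of type $(M',M)$. Paired chains lie in different pods, because $M\ne M'$. Send one unit flow in each direction along each pair. Every marked link is now full in both directions, and the load is $(m+1)/n_1\le\lambda$.

*Blocking.* Consider a flow through $b$ whose source chain has type $(M,M')$. Its source has the sets $M'_i\cup\{\bar b_i\}$, and its destination has the sets $M_i\cup\{\bar b_i\}$. Let $b'$ be any of its paths. Let $i$ be the first index with
$$\bar b'_i\in M_i\cup M'_i\cup\{\bar b_i\}.$$
Such an index exists because $n_h=2m+1$. For $j<i$ we have $\bar b'_j\notin M_j\cup M'_j$. Hence the level-$i$ uplink or downlink of $b'$ is marked. By Lemma 1 with $U=F$, no flow ever moves. □

### 4.2 A Cascade Above Load $(3-\sqrt3)/4$

At lower load the flows cannot all block each other. We arrange the pods in layers of geometrically growing size, so that each layer is blocked with the help of the next.

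*Proof of Theorem 2(a):* Choose positive integers with $n_L/2\le n_W<n_L$, and put
$$m_L=n_L-n_W,\qquad m_W=\lfloor n_W^2/n_L\rfloor+1\le n_W,$$
$$n_Z=m_L+m_W-1,\qquad n=n_Z+n_L+n_W.$$
The load will be $(m_L+m_W)/n$. As $n_L\to\infty$ and $n_W/n_L\to\xi$, this tends to $(1-\xi+\xi^2)/(2+\xi^2)$. The limit equals $\lambda^*$ at $\xi=\sqrt3-1$, so we can make the load at most $\lambda$. Put
$$\theta=\frac{m_L}{n_L}+\frac{m_W}{n_W}>1,\qquad t=\frac{m_L}{\theta n_L}<\frac12,\qquad\nu=\binom{m_L+m_W}{m_L}.$$

*Labels.* Divide the planes into $n$ equal blocks, and let $\bar a$ be the block of plane $a$. A *label* is an ordered partition $(Z,L,W)$ of $[n]$ into parts of sizes $n_Z,n_L,n_W$. Let $\Lambda$ be the number of labels, and let $\Gamma\ge\Lambda$ be a large integer. A pod with label $(Z,L,W)$ has three kinds of edge switches.

- There are $K/\theta$ *main* switches. Each has a type $A\subseteq L\cup W$ with $|A\cap L|=m_L$ and $|A\cap W|=m_W$. Every type occurs the same number $N$ of times.
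- Each *auxiliary* switch has a type $B\subseteq L$ with $|B|=m_L+m_W$. Every type occurs $N'=\nu N/\Gamma$ times.
- The remaining switches are idle.

Since $\theta>1$ and $N\le K$, the auxiliary switches fit when $\Gamma$ is a large enough constant. Take $K$ divisible by a constant that makes $K/n$, $tK$, $N$ and $N'$ integers. Pods with the same label assign the same type to each position $u_1$.

Let $D=\lfloor\log_\Gamma(K/\Lambda)\rfloor$. For $0\le j\le D$, *layer $j$* consists of $\Gamma^j$ pods of each label. This uses at most $2\Lambda\Gamma^D\le2K$ pods. Even layers only send, and odd layers only receive. For each $j<D$ we build a set $F_j$ of flows between the main switches of layer $j$ and the auxiliary switches of layer $j+1$.

*Stems.* Each main switch of type $A$ in layer $j<D$ uses its level-1 link in every plane $a$ with $\bar a\in A$. In one pod, the number of these links in plane $a$ is $0$, $tK$ or $(1-t)K$, according as $\bar a$ lies in $Z$, $L$ or $W$. Extend them to the core along distinct level-2 links. Use the smallest values of $b_2$ if $j$ is even, and the largest values if $j$ is odd. Call the resulting two-link paths *stems*.

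A stem in plane $a$, with label $(Z,L,W)$ and type $A$, *requests* the label and auxiliary type
$$Z'=A\setminus\{\bar a\},\quad L'=Z\cup(W\setminus A)\cup\{\bar a\},\quad W'=L\setminus A,\quad B=Z\cup\{\bar a\}.\tag{2}$$
These sets have the required sizes, and $\bar a\in B\subseteq L'$.

Conversely, fix $a$, a label $(Z',L',W')$ and an auxiliary type $B$ with $\bar a\in B\subseteq L'$. Then (2) determines $Z$, $A$, $L\setminus A$ and $W\setminus A$. The set $A\cap L$ can be any $m_L$-subset of $A$. So exactly $\nu N\Gamma^j=N'\Gamma^{j+1}$ stems of layer $j$ in plane $a$ make this request. Assign $\Gamma^{j+1}$ of them to each of the $N'$ positions of type $B$.

*Flows.* Fix $j$, a plane $a$ and a requested label. Form a bipartite multigraph in which each such stem joins its value of $b_2$ to its assigned position. These positions have degree $\Gamma^{j+1}$. A value of $b_2$ has degree at most $\Lambda\Gamma^j\le\Gamma^{j+1}$, because a pod has at most one stem at each core switch.

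By König's theorem, a bipartite multigraph has a proper edge coloring with as many colors as its maximum degree. Use as colors the $\Gamma^{j+1}$ pods of layer $j+1$ that have the requested label. Extend each stem to its assigned position in the pod of its color, and put a unit flow on this path. Every auxiliary switch of type $B$ in layer $j+1$ now has exactly one flow in each plane whose block lies in $B$.

The extensions are link-disjoint because the coloring is proper. They also avoid the stems of layer $j+1$. Indeed, since $\bar a\in L'$, those stems use the $tK$ values of $b_2$ at one end of $[K]$. The extensions use values among the $(1-t)K$ at the other end.

*Blocking.* Let $f\in F_j$ with $j\le D-2$, and use the notation of (2). Consider a path of $f$ in a plane $a'$.

- If $\bar a'\in A$, its level-1 link at the main switch is used by $F_j$.
- If $\bar a'\in Z\subseteq B$, its level-1 link at the auxiliary switch is used by $F_j$.
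- Otherwise $\bar a'\in L\cap W'$ or $\bar a'\in W\cap L'$. The stems of the two pods then use $tK$ and $(1-t)K$ values of $b_2$, from opposite ends. So one of the two level-2 links is used by $F_j\cup F_{j+1}$.

By Lemma 1 and induction on $s$, the flows of $F_0,\dots,F_{D-1-s}$ have not moved after $s$ transitions. Moving $F_0$ therefore takes at least $D=\Omega(\log K)$ transitions. □

## 5 A Peeling Algorithm

### 5.1 Algorithm Design

Algorithm 1 treats all flows as splittable and leads a routing to the equal split $\bar x$. It first creates a little slack on every link, and then enlarges the slack geometrically. We run it from both ends and reverse the second plan.

**Algorithm 1** Peeling

**Input:** A routing $x$ and a parameter $\beta\in(0,1/2]$.
**Output:** A plan from $x$ to $\bar x$.

1. Set $F_0=F$ and $i=0$.
2. **while** $F_i\ne\emptyset$ **do**
   - Let $T_i$ be the set of links on which the flows of $F_i$, routed by $x$, put more than $1-\beta$.
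   - *Release* each $f\in F_i$ for which at least a $\beta$ fraction of $P(f)$ avoids $T_i$.
   - In one transition, scale $x_f$ by $1-\beta^{2i+2}$ for each flow just released. Spread the removed traffic equally over its paths that avoid $T_i$.
   - Let $F_{i+1}$ be the unreleased flows of $F_i$, and increase $i$.
3. Let $y$ be the current routing, and let $\eta=\beta^{2i+1}/3$.
4. Pass through the routings $(1-t)y+t\bar x$ for $t=\eta,2\eta,4\eta,\dots$, ending with $t=1$.

To handle unsplittable flows we use the rounding theorem of Karp et al. [15]. Let $\Delta>0$. Suppose that in every column of a real matrix $A$, the positive entries sum to at most $\Delta$ and the negative entries sum to at least $-\Delta$. Then each coordinate of any real vector $z$ can be rounded up or down so that every coordinate of $Az$ increases by less than $\Delta$.

**Lemma 2.** For $\lambda<1/2$ and $\beta\in(0,1/2]$ there is a constant $c$ with the following property. Suppose that an instance has load at most $\lambda$, and that the loop ends within $D\ge1$ rounds for both of its routings. If $\delta\le2^{-cD}$, then the instance has a congestion-free plan with at most $cD$ stages.

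*Proof:* First treat all flows as splittable. By comparison with $\bar x$, round $i$ adds at most $\beta^{2i+2}\lambda/\beta\le\beta^{2i+1}/2$ to any link. So rounds $i,i+1,\dots$ together add at most $\frac23\beta^{2i+1}$.

The sets $T_i$ decrease to the empty set. Fix a link $e$, and let $i$ be the first index with $e\notin T_i$. Before round $i$, no traffic is added to $e$. Call $e$ *quiet* in those transitions.

Let $\ell\le1-\beta$ be the load of $F_i$ on $e$. By the start of round $i$, every flow outside $F_i$ has been scaled by a factor of at most $1-\beta^{2i}$. So $e$ then carries at most
$$\ell+(1-\beta^{2i})(1-\ell)\le1-\beta^{2i+1}.$$
Its transient loads in the remaining rounds, and its load under $y$, are therefore at most $1-\beta^{2i+1}/3\le1-\eta$.

In line 4, a transition from $t$ to $t'$ has transient loads at most $(1-t)(1-\eta)+\lambda t'$. This is at most $1-(1-2\lambda)\eta$ when $(t,t')=(0,\eta)$, and also when $t\ge\eta$ and $t'\le2t$.

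The two halves together give a plan with $N=O(D)$ transitions. In each transition, each link is either quiet or has slack at least $\eta'=(1-2\lambda)\beta^{2D+1}/3$. This proves the lemma when $\delta=0$.

Now let $\delta>0$. For each unsplittable flow $f$, take a random sequence of paths $(p_s)$ such that $p_s$ has distribution $x_f^s$ and
$$\Pr[p_s=p_{s+1}=p]=\min(x^s_{f,p},x^{s+1}_{f,p}).$$
It is obtained by composing maximal couplings. Then $\Pr[p\in\{p_s,p_{s+1}\}]=\max(x^s_{f,p},x^{s+1}_{f,p})$, so the expected transient loads are those of the fractional plan.

Form a matrix with one column for each unsplittable flow and each of its sequences of positive probability. Let $z$ be the vector of these probabilities. For each link and transition, include a row recording the contributions to (1). The entries of a column in these rows sum to at most $\Delta=4hN\delta$. For each flow, also include a row with entry $-\Delta$ in its columns.

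Rounding selects at least one sequence for each flow, and we keep exactly one. Each transient load grows by less than $\Delta$, and $\Delta\le\eta'$ when $c$ is large. A quiet link carries only paths of the initial routing, or only paths of the final routing, with at most their original weights. So it is not overloaded either. □

### 5.2 The Number of Rounds for $H$ Tiers

**Definition 3.** Consider a routing with link loads at most 1. The *residual* of a link is 1 minus its load. The *headroom* $\pi_f$ is the average, over $p\in P(f)$, of the smallest residual on $p$. The *mean headroom* of a set of flows is the average of $\pi_f$, weighted by demand.

In round $i$ we measure headroom in the routing $x$ restricted to $F_i$. A flow that is not released has $\pi_f\le2\beta$, and every flow has $\pi_f\le1$. This gives the following property.

**Property 1.** If $G\subseteq F_i$ has mean headroom at least $3\beta$, then round $i$ releases at least a $\beta$ fraction of $d(G)$.

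**Lemma 3.** For each $H$ there is $\kappa\in(0,1]$ with the following property. If the flows have load at most $\lambda<1/H$ and all link loads are at most 1, then the mean headroom of all flows is at least $\kappa(1-H\lambda)$.

Lemma 3 is proved in Appendix A.

*Proof of Theorem 1(b):* Take $\beta=\kappa(1-H\lambda)/3$. There are $2K^h$ edge switches, so $d(F)\le K^H$. Lemma 3 and Property 1 give $d(F_i)\le(1-\beta)^iK^H$. Once this is at most $1-\beta$, the set $T_i$ is empty and all remaining flows are released. Hence the loop has $O(\log K)$ rounds, and Lemma 2 applies. □

### 5.3 The Number of Rounds for Three Tiers

Lemma 3 gives progress somewhere in the network. A constant bound needs progress in individual pods.

Each pod has two *sides*. The sending side consists of its uplinks and the flows that start in it. The receiving side consists of its downlinks and the flows that end in it. For a side $P$, let $w_a$ be the average load of its $K$ level-1 links in plane $a$. We write $\mathbb E$ for a uniform average. Put
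$$\gamma=1+\frac2{\sqrt3},\qquad\bar w(P)=\mathbb E_a\,w_a,\qquad\Psi(P)=\mathbb E_a\,(\gamma w_a-1)^+.$$
Then $\lambda^*=1/(1+\gamma)$, and the flows of $P$ have total demand $\bar w(P)K^2$. Also $\Psi(P)\le\gamma\bar w(P)$. Let $\Psi_{\max}$ be the largest value of $\Psi$ over all sides.

**Lemma 4.** Let $H=3$. Suppose that the load is at most $\lambda$ and all link loads are at most 1. Then the flows of any side $P$ of positive demand have mean headroom at least
$$\tfrac15\left(1-\lambda/\lambda^*+\Psi(P)-\Psi_{\max}\right).$$

Lemma 4 is proved in Appendix B.

*Proof of Theorem 2(b):* Put $\varepsilon=1-\lambda/\lambda^*$ and $\beta=\varepsilon/30$. Choose $N$ with $(1-\beta)^N\le\beta$. We evaluate $\bar w$ and $\Psi$ on the flows $F_i$, so neither increases with $i$. By Lemma 4 and Property 1, a side with $\Psi\ge\Psi_{\max}-\varepsilon/2$ loses a $\beta$ fraction of its demand in the current round.

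Suppose that $\Psi_{\max}\le U$ at some round, where $U\ge\varepsilon$. Consider a side during the next $N$ rounds. Either its $\Psi$ falls below $U-\varepsilon/2$, or it loses a $\beta$ fraction in every round. In the second case it ends with $\Psi\le\gamma\lambda\beta\le\varepsilon/2$. So afterwards $\Psi_{\max}\le U-\varepsilon/2$.

Initially $\Psi_{\max}\le\gamma\lambda<1$. Hence $\Psi_{\max}\le\varepsilon/2$ after $N\lceil2/\varepsilon\rceil$ rounds. From then on every side loses a $\beta$ fraction per round. After $N$ more rounds, every side has $\bar w\le\beta$.

At this point, apply Markov's inequality to each of the at most four links of a random path of a flow. The fraction of its paths that meet $T_i$ is at most
$$\frac{2\lambda+2\beta}{1-\beta}\le\frac{22}{29}<1-\beta.$$
So all remaining flows are released. The number of rounds is constant, and Lemma 2 applies. □

## 6 The Limit of Greedy Rerouting

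The *bottleneck* of a path is its largest link load. A routing is *$\delta$-stable* if no flow uses a path whose bottleneck exceeds that of another of its paths by more than $\delta$. If greedy rerouting of unsplittable flows of demand at most $\delta$ has no improving move, then the routing is $\delta$-stable. For splittable flows the corresponding notion is 0-stability.

**Theorem 3.** Suppose that flows of load $\lambda>0$ have a $\delta$-stable routing with maximum link load $\mu$. Then for every integer $N\ge1$,
$$\kappa\left(1-\frac{H\lambda}{\mu}\right)\le\frac{N\delta}{\mu}+\frac{H\ln K}{N}.\tag{3}$$
In particular, $\mu\le H\lambda$ for a 0-stable routing. No factor smaller than $H$ holds for all $K$.

*Proof:* Scale so that $\mu=1$. We may assume $\lambda<1/H$. Let $G_i$ be the set of flows that use a path with bottleneck at least $1-i\delta$. These sets increase, and $1\le d(G_i)\le K^H$. So some $i<N$ satisfies
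$$d(G_i)/d(G_{i+1})\ge K^{-H/N}\ge1-(H\ln K)/N.$$

Every path of a flow in $G_i$ has a link of load at least $1-(i+1)\delta$. All traffic on that link belongs to $G_{i+1}$. So in the routing restricted to $G_{i+1}$, the flows of $G_i$ have headroom at most $N\delta$. Lemma 3, applied to $G_{i+1}$, gives (3). For $\delta=0$, let $N\to\infty$.

In the routing of §4.1, every path of every flow has bottleneck 1. That routing is 0-stable, and its load tends to $1/H$ as $m$ grows. □

*Proof of Theorem 1(c):* Put $\delta_0=1/(c\log K)$. Choose $\beta\in(0,1/2]$ with $H\lambda<1-\beta$. Cut the splittable flows into pieces of demand at most $\delta_0$, each with one initial and one final path. Treat the pieces as unsplittable.

Start from either given routing. While it is not $\delta_0$-stable, move one flow to a path whose bottleneck is smaller by more than $\delta_0$. This transition is congestion-free. It also lexicographically decreases the vector of link loads, sorted in decreasing order. So the process ends.

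Take $N=\lceil\sqrt c\log K\rceil$ in (3). If the resulting routing had $\mu>1-\beta$, the left side would be at least a positive constant and the right side would be $O(1/\sqrt c)$. So for large $c$, both routings reach maximum link load at most $1-\beta$. From there the loop of Algorithm 1 ends in one round, and Lemma 2 connects them. □

## 7 Conclusion

For splittable flows in large three-tier fat-trees, congestion-free update is guaranteed below load $1/3$, and it takes a bounded number of stages below $(3-\sqrt3)/4$. Neither constant can be raised. The results are asymptotic in the port count, and we have not optimized the hidden constants. They use the per-path accounting (1). The corresponding thresholds for large unsplittable flows remain open, as does the second threshold for four or more tiers.

## Appendix A: Proof of Lemma 3

We may assume that all residuals are positive, by scaling the demands down slightly and taking a limit.

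For a non-core switch $u$, let $w(u)$ be the average load of its $K$ outgoing uplinks. Let $r_b$ be the residual of the $b$-th of them, and let $u^b$ be its upper end. Define a score by $S=0$ on core switches and
$$S(u)=\frac{w(u)+\mathbb E_b\,[r_b\,S(u^b)]}{1-w(u)}.$$
Define $w'$, $r'_b$ and $S'$ in the same way from the incoming downlinks. We show that scores are small on average, and that a flow with little headroom has a large score at its endpoints.

*Step 1: the average score.* For $i<h$, let $\Phi_i$ be the sum of $(1-w(u))S(u)$ over level $i$. Put $\Phi_h=0$. The sum of $w(u)$ over a level is at most $d(F)/K$.

A switch $v$ that is neither an edge nor a core switch has $K$ incoming uplinks. They carry at least as much as its outgoing uplinks, so their residuals sum to at most $K(1-w(v))$. Summing the definition of $S$ over level $i$ therefore gives
$$\Phi_i\le d(F)/K+\Phi_{i+1}.$$
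Thus $\Phi_0\le h\,d(F)/K$.

An edge switch $u$ sends $Kw(u)$, and $w(u)\le\frac{\lambda}{1-\lambda}(1-w(u))$. The same reasoning applies to $S'$. Writing $u_f$ and $v_f$ for the source and destination of $f$, we obtain
$$\sum_f d^f\big(S(u_f)+S'(v_f)\big)\le\frac{2h\lambda}{1-\lambda}\,d(F).\tag{4}$$

*Step 2: the score of a pair.* Let $u$ and $v$ be switches on the same level, which is at most $h-j$. Each $b\in[K]^j$ determines $j$ consecutive uplinks starting at $u$ and $j$ consecutive downlinks ending at $v$. Let $\pi_j(u,v)$ be the average over $b$ of the smallest residual of these links, with $\pi_0=1$.

We claim that for every $j$ and $M\ge0$ there is a constant $C(j,M)$ such that
$$S(u)+e^\tau S'(v)\ge2+\tau-C(j,M)\,\pi_j(u,v)\qquad\text{whenever }|\tau|\le M.\tag{5}$$

For $j=0$, take $C(0,M)=2+M$. For $j\ge1$, put
$$R=1-w(u),\qquad R'=1-w'(v),\qquad\alpha=\frac1{1+(2+M)e^M}.$$
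We have $S(u)\ge(1-R)/R$ and $S'(v)\ge(1-R')/R'$. So if $R<\alpha$ or $R'<\alpha$, the left side of (5) is at least $2+M$, and we are done.

Otherwise put $q=R/R'$ and $\tau'=\tau+\ln q$. Then $|\tau'|\le M'$, where $M'=M+\ln(1/\alpha)$. Let $C'=C(j-1,M')$, $z_b=\min(r_b,r'_b)$ and $z=\mathbb E_b\,z_b$. Since $r_b+r'_b-z_b\le1$, we have
$$1-R\ge R'-z,\qquad1-R'\ge R-z\ge0.$$
A product of two numbers in $[0,1]$ is at most their minimum, so
$$\mathbb E_b\,[z_b\,\pi_{j-1}(u^b,v^b)]\le\pi_j(u,v).$$
Using the induction hypothesis and $e^{\tau'}\ge1+\tau'$, we get
$$\begin{aligned}
R\big(S(u)+e^\tau S'(v)\big)&=(1-R)+e^{\tau'}(1-R')+\mathbb E_b\big[r_bS(u^b)+e^{\tau'}r'_bS'(v^b)\big]\\
&\ge(R'-z)+e^{\tau'}(R-z)+\mathbb E_b\big[z_b\big(S(u^b)+e^{\tau'}S'(v^b)\big)\big]\\
&\ge(R'-z)+(1+\tau')(R-z)+(2+\tau')z-C'\pi_j(u,v)\\
&=R'+R(1+\tau')-C'\pi_j(u,v).
\end{aligned}$$
Divide by $R$ and use $1/q+\ln q\ge1$. This gives (5) with $C(j,M)=C'/\alpha$.

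*Step 3: conclusion.* Let $C=\max_{j\le h}C(j,0)\ge2$. With $\tau=0$, inequality (5) gives $C\pi_f\ge2-S(u_f)-S'(v_f)$ for every flow. By (4), the mean headroom is at least
$$\frac2C\left(1-\frac{h\lambda}{1-\lambda}\right)=\frac2C\cdot\frac{1-H\lambda}{1-\lambda}.$$
Take $\kappa=2/C$. □

## Appendix B: Proof of Lemma 4

Define $\varphi(w)=(1-\gamma w)^+/(1-w)$ on $[0,1)$, and put $\varphi(1)=0$. This function is nonincreasing and takes values in $[0,1]$. It is Lipschitz with constant $\gamma^2/(\gamma-1)<5$. It satisfies
$$(1-w)\varphi(w)=1-\gamma w+(\gamma w-1)^+,\tag{6}$$
$$\varphi(1-w)\le(\gamma w-1)^+.\tag{7}$$
Equation (6) is immediate. When $\varphi(1-w)>0$, inequality (7) follows from
$$\gamma w^2-(\gamma+1)w+\gamma-1\ge0.$$
This holds because the discriminant is $4-3(\gamma-1)^2=0$.

By symmetry, let $P$ be a sending side. Consider a flow $f$ from an edge switch $u$ of $P$ to an edge switch $v$ of a receiving side $Q$. Let $r_{u,a}$ and $r'_a$ be the residuals of the uplink of $u$ and the downlink of $v$ in plane $a$. Let $w_a$ and $w'_a$ be the average level-1 loads of $P$ and $Q$ in that plane.

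In plane $a$, the level-2 links of $P$ and $Q$ have average loads at most $w_a$ and $w'_a$. Hence
$$\pi_f\ge\mathbb E_a\big[r_{u,a}\,r'_a\,(1-w_a-w'_a)^+\big].$$
This also holds when $u$ and $v$ lie in the same pod, since then $\pi_f=\mathbb E_a\min(r_{u,a},r'_a)$.

The monotonicity and the Lipschitz bound of $\varphi$, together with (7), give
$$5(1-w_a-w'_a)^+\ge\varphi(w_a)-\varphi(1-w'_a)\ge\varphi(w_a)-(\gamma w'_a-1)^+.$$
Multiply by $r_{u,a}r'_a\in[0,1]$ and use $r_{u,a}\varphi(w_a)\le1$. This yields
$$5\,r_{u,a}r'_a(1-w_a-w'_a)^+\ge r_{u,a}\varphi(w_a)-(1-r'_a)-(\gamma w'_a-1)^+.$$
Put $g_u=\mathbb E_a[r_{u,a}\varphi(w_a)]\le1$. Since $\mathbb E_a(1-r'_a)\le\lambda$, averaging over $a$ gives
$$5\pi_f\ge g_u-\lambda-\Psi_{\max}.\tag{8}$$

It remains to average $g_u$ over the flows of $P$. Write $\bar w=\bar w(P)$. Since $\mathbb E_u\,r_{u,a}=1-w_a$, equation (6) gives
$$\mathbb E_u(1-g_u)=\gamma\bar w-\Psi(P).$$
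Let $u$ send $\lambda_uK$, so that $\lambda_u\le\lambda$ and $\mathbb E_u\lambda_u=\bar w\le\lambda$. The demand-weighted average of $1-g_u$ is then
$$\frac{\mathbb E_u[\lambda_u(1-g_u)]}{\bar w}\le\frac{\lambda}{\bar w}\big(\gamma\bar w-\Psi(P)\big)\le\gamma\lambda-\Psi(P).$$
By (8), five times the mean headroom is at least $1-(1+\gamma)\lambda+\Psi(P)-\Psi_{\max}$. Since $1+\gamma=1/\lambda^*$, the lemma follows. □
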